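\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{The Worst-Case Cost of Improving Convex-Relaxation Bounds on Treatment Effects under Covariate Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ura and Zhang (2024) bound treatment effects without a threshold-crossing model by relaxing a bilinear program to a linear one. We determine the worst-case cost of improving their bounds on the average treatment effect when the outcome and treatment are binary and the marginal treatment responses are nondecreasing in $L$ covariates with $n$ levels each. For $L\le2$, a linear program of polynomial size gives the sharp bounds, and it can shrink a relaxed interval of nearly maximal length to a point. For fixed $L\ge3$, a linear program of size $2^{O(n^{L-2})}$ gives the sharp bounds, and this order cannot be lowered even by giving up sharpness. Let the instrument be binary, let it and the covariates be jointly uniform, and fix $\epsilon>0$. For some $c>0$ and all large $n$, every valid linear program that is linear in the observed probabilities and has at most $2^{cn^{L-2}}$ inequalities fails at some distribution: the effect is point identified, yet the program returns the entire relaxed interval, of length at least $1-\epsilon$. This lower bound is unconditional. The same failure occurs for semidefinite programs of polynomial size and, unless $\mathrm{P}=\mathrm{NP}$, for all valid polynomial-time algorithms.

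\begin{description}
\item[Keywords:] Convex relaxation, instrumental variables, shape restriction, partial identification, extension complexity
\end{description}
\end{abstract}

\section{Introduction}

Linear programming is a standard way to turn an instrument and a list of shape restrictions into bounds on a treatment effect. Mogstad, Santos, and Torgovitsky (2018) develop this approach for the threshold-crossing model of treatment selection. Ura and Zhang (2024) dispense with that model. The observed moments then involve products of unknown functions, and they recover a linear program by replacing each product with its McCormick (1976) envelope. Their bounds are valid, are easy to compute, and accept any linear shape restriction.

The price is that the bounds need not be sharp. One would like to know whether the loss is a defect of this particular relaxation, to be repaired by a few more constraints, or whether every tractable method must incur it.

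This paper answers that question for the average treatment effect (ATE) with a binary outcome under one familiar restriction: the marginal treatment responses are nondecreasing in the covariates. Suppose there are $L$ covariates with $n$ levels each. The answer changes between two and three covariates.

First, with one or two covariates the loss can be nearly total, and it is avoidable. The relaxed interval never has length above one. It can have length close to one when the ATE is point identified, even under threshold crossing (Proposition \ref{prop:example}). A linear program of polynomial size returns the sharp bounds (Theorem \ref{thm:exact}).

Second, with a fixed number $L\ge3$ of covariates, no small linear program can guarantee any improvement. The exact program of Theorem \ref{thm:exact} has size $2^{O(n^{L-2})}$. Suppose we ask for far less than sharpness: only that, whenever the ATE is point identified and the relaxed interval has length at least $0.99$, the program should exclude at least one point of that interval. Theorem \ref{thm:main}, our main result, shows that this already requires size $2^{\Omega(n^{L-2})}$. It holds with a binary instrument and uniformly distributed instrument and covariates. It covers every valid linear program, with arbitrary auxiliary variables, in which the observed probabilities enter linearly. Up to a constant in the exponent, guaranteeing any improvement costs as much as guaranteeing sharpness.

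Third, in the same design, other tools do not remove the obstacle. Semidefinite programs of polynomial size fail in the same way, and so do all valid polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:other}).

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:model} sets out the model. Section \ref{sec:id} gives the exact program and the example. Section \ref{sec:lower} states the lower bounds and describes the construction behind them. Section \ref{sec:conc} concludes. Proofs are in the appendix.

\subsection{Related Literature}\label{sec:lit}

Under our restriction, the bounds of Ura and Zhang (2024) reduce to the instrumental and monotone instrumental variable bounds of Manski (1990) and Manski and Pepper (2000). Balke and Pearl (1997) show that a distribution over latent response types can give tighter bounds than mean restrictions, and Han and Yang (2024) use such programs for policy parameters. The distinction between ordered means and a monotone coupling is related to that between stochastic and realizable monotonicity in Fill and Machida (2001).

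The closest lower bound in causal inference that we know of is due to Boushehrian, Badri, Akbari, and Kiyavash (2026). They show that closed-form sharp bounds need a number of terms exponential in the number of outcome values. That result concerns exact bounds and does not restrict programs with auxiliary variables. Ours allows auxiliary variables and arbitrary loss of sharpness, keeps the outcome and instrument binary, and has a matching upper bound. Boland et al.\ (2017) measure the gap of the McCormick relaxation for bilinear functions, which compares one relaxation with the convex hull. Hardness for related marginal problems goes back to Pitowsky (1991); see Katende (2026) for a recent result that also uses constraints controlled by a switch.

Our tools come from the theory of extended formulations. Yannakakis (1991) relates the size of a linear program to nonnegative rank, and Braun, Fiorini, Pokutta, and Steurer (2015) extend the relation to approximations. Theorem \ref{thm:exact} applies the known way of writing a dynamic program as a linear one (Martin, Rardin, and Campbell, 1990). Lemma \ref{lem:rank} is a version of a theorem of G\"o\"os, Jain, and Watson (2018), and it uses their matrix and gadget and a counting idea of Rothvoss (2017). They subtract $1$ from the number of violated constraints, whereas we need to subtract only $1/2$, so we give a full proof. For semidefinite programs we use Lee, Raghavendra, and Steurer (2015); a recent preprint (arXiv:2612.35578) gives exponential bounds for linear and semidefinite formulations of combinatorial problems.

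These results concern optimization of a varying objective. Here the objective is always the ATE, and only the data vary. Moreover, the data must be compatible with the model and must point identify the ATE. Meeting these requirements is the task of Proposition \ref{prop:embed}. One of its steps borrows the private simultaneous messages of Feige, Kilian, and Naor (1994).

\section{Model Setup and Target Parameter}\label{sec:model}

The treatment $D$ and the potential outcomes $Y_0,Y_1$ are binary, and $Y=Y_D$. Write $[n]=\{1,\dots,n\}$ with $n\ge2$. The vector $Z=(Z_0,X)$ consists of an instrument and $L$ covariates. It has a known distribution with finite support $\mathcal Z=\mathcal Z_0\times[n]^L$. We call the design \emph{uniform} if $\mathcal Z_0=\{0,1\}$ and $Z$ is uniform on $\mathcal Z$. We maintain the assumption of Ura and Zhang (2024).

\begin{assumption}\label{as:1}
There is a random vector $V$, uniform on $[0,1]^K$ given $Z$, such that $\E[Y_d\mid D,Z,V]=\E[Y_d\mid X,V]$ for $d=0,1$.
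\end{assumption}

The dimension $K\ge1$ is arbitrary. Let $m_d(v,x)=\E[Y_d\mid V=v,X=x]$ and $m_D(v,z)=\E[D\mid V=v,Z=z]$. The target is $\beta=\E[Y_1-Y_0]$. The data are the vector $q$ of probabilities $q_{yd}(z)=\mathbb P(Y=y,D=d\mid Z=z)$. Throughout, $x$ denotes the covariate part of $z$.

\subsection{Shape Restriction}

\begin{condition}[Covariate Monotonicity]\label{cond:1}
For $d=0,1$ and every $v$, $m_d(v,x)$ is nondecreasing in each coordinate of $x$.
\end{condition}

This is the monotone instrument assumption of Manski and Pepper (2000) imposed at each value of $V$. It is linear in $(m_0,m_1)$. Let $\mathcal P$ be the set of pairs $(q,\beta)$ generated by distributions that satisfy Assumption \ref{as:1} and Condition \ref{cond:1}. The sharp identified set is $\B(q)=\{\beta:(q,\beta)\in\mathcal P\}$, and $q$ is \emph{compatible} if this set is nonempty.

\subsection{Convex Relaxation and Other Bounding Programs}

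The convex relaxation replaces $m_1m_D$ with a function $m_{1D}$ satisfying
\[
\max\{0,m_1+m_D-1\}\le m_{1D}\le\min\{m_1,m_D\},
\]
and replaces $m_0(1-m_D)$ with $m_{0D}$ in the same way. Using all IV-like functions, it imposes $\int m_{dD}\,dv=q_{1d}(z)$ and $\int m_D\,dv=q_{01}(z)+q_{11}(z)$. Let $\B^r(q)\supseteq\B(q)$ be the resulting interval for $\beta$ under Condition \ref{cond:1}.

\begin{lemma}\label{lem:cvr}
$\B^r(q)$ is the set of values $\E[\mu_1(X)-\mu_0(X)]$ over nondecreasing functions $\mu_0,\mu_1$ with
\begin{equation}\label{eq:manski}
q_{1d}(z)\le\mu_d(x)\le1-q_{0d}(z)\qquad\text{for all }z\in\mathcal Z,\ d=0,1 .
\end{equation}
\end{lemma}

In particular, $\B^r(q)$ has length at most one.

A \emph{valid program} is a convex set $Q\supseteq\mathcal P$. At data $q$ it reports $Q(q)=\{\beta:(q,\beta)\in Q\}$. It is \emph{linear of size $R$} if it is the projection of a set defined by at most $R$ linear inequalities, with any number of linear equations and auxiliary variables. It is \emph{semidefinite of size $R$} if it is an affine image of an affine slice of the cone of $R\times R$ positive semidefinite matrices. The coefficients may depend on $n$, $L$ and the distribution of $Z$ in any way, but not on $q$. Linear programs in this sense include the convex relaxation, its refinements by cutting planes or by linearizing higher products, and programs over response types.

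For $\epsilon\in(0,1)$, call $q$ \emph{$\epsilon$-extreme} if $\B(q)$ is a single point and $\B^r(q)$ has length at least $1-\epsilon$. A valid program \emph{$\epsilon$-fails} if $Q(q)\supseteq\B^r(q)$ for some $\epsilon$-extreme $q$.

\section{Identification Analysis}\label{sec:id}

\subsection{Sharp Bounds}

We first restate the model in terms of events. One can read $A_x$, $B_x$ and $T_z$ as the individuals who would have $Y_0=1$, $Y_1=1$ and $D=1$.

\begin{lemma}\label{lem:events}
$(q,\beta)\in\mathcal P$ if and only if some probability space $(\Omega,P)$ carries events $A_x,B_x,T_z$, with $A_x$ and $B_x$ nondecreasing in $x$, such that
\begin{gather*}
q_{00}(z)=P(A_x^c\setminus T_z),\qquad q_{10}(z)=P(A_x\setminus T_z),\\
q_{01}(z)=P(B_x^c\cap T_z),\qquad q_{11}(z)=P(B_x\cap T_z),
\end{gather*}
and $\beta=\sum_x\mathbb P(X=x)\{P(B_x)-P(A_x)\}$.
\end{lemma}

We say that such events \emph{represent} $q$. Each individual determines two upper sets of the covariate grid, and these can be described one slice at a time. This gives an exact program.

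\begin{theorem}\label{thm:exact}
Let $u$ be the number of upper sets of $[n]^{L-1}$. The set $\mathcal P$ is itself a linear program of size $nu^4+8|\mathcal Z|$. For a fixed instrument support and fixed $L$, this size is $O(n)$ if $L=1$, $O(n^5)$ if $L=2$, and $2^{O(n^{L-2})}$ if $L\ge3$.
\end{theorem}

\subsection{Identification Power Loss of the Convex-Relaxation Bounds}

The exact program can improve on the relaxation almost as much as is logically possible, even with one covariate.

\begin{proposition}\label{prop:example}
Consider the uniform design with any $L\ge1$, and let $k$ be an integer with $2\le k\le n/2$. There is a threshold-crossing model with scalar $V$, satisfying Assumption \ref{as:1} and Condition \ref{cond:1}, for which $\B(q)=\{-1/n\}$ and $\B^r(q)$ has length $(1-1/k)(1-k/n)$.
\end{proposition}

With $n=100$ and $k=10$, the sharp set is $\{-0.01\}$ and the relaxed interval is $[-0.01,0.80]$. Under Condition \ref{cond:1}, the bounds of Mogstad, Santos, and Torgovitsky (2018) form a nonempty subset of $\B(q)$, so they are also a point. Ura and Zhang (2024, Theorem 6) prove that the two methods agree under threshold crossing when the shape restrictions involve only the integrals $\int m_d\,dv$. The example shows that this proviso cannot be dropped.

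\section{Lower Bounds}\label{sec:lower}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Consider the uniform design, and fix $L\ge3$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $n$, every valid linear program of size $2^{cn^{L-2}}$ $\epsilon$-fails.
\end{theorem}

The program $\mathcal P$ never $\epsilon$-fails. Hence the smallest valid linear program that does not $\epsilon$-fail has size $2^{\Theta(n^{L-2})}$. The data themselves have only $O(n^L)$ entries.

\begin{theorem}\label{thm:other}
Consider the uniform design, and fix $L\ge3$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for all large $n$, every valid semidefinite program of size $n^{c\log n/\log\log n}$ $\epsilon$-fails.
\item[(ii)] Given a compatible rational $q$ for which $\B^r(q)$ has length at least $1-\epsilon$, it is NP-hard to distinguish the case $\B(q)=\B^r(q)$ from the case that $\B(q)$ is a single point.
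\end{itemize}
\end{theorem}

Part (ii) covers procedures that depend on the data in an arbitrary way. Suppose a polynomial-time algorithm returns an interval containing $\B(q)$ for every compatible rational $q$. Unless $\mathrm{P}=\mathrm{NP}$, its interval contains $\B^r(q)$ at infinitely many $\epsilon$-extreme $q$.

In the distributions used to prove both theorems, everyone is treated when $Z_0=1$, so ruling out defiers does not help. These distributions have some zero probabilities. A program that fails at one of them also performs poorly at nearby distributions without zeros.

\begin{corollary}\label{cor:interior}
If a valid program $Q$ $\epsilon$-fails, there is a compatible $q$ with all entries positive at which $\B(q)$ has length at most $\epsilon$ and $Q(q)$ has length at least $1-2\epsilon$.
\end{corollary}

\subsection{The Construction}

The proofs encode a system of logical constraints in the observed probabilities. Let $\ell=L-1\ge2$. A \emph{system of type $(N,r,w)$} lives on the lattice of \emph{sites} $[N]^\ell$, each of which has $r$ numbered \emph{slots}. It consists of the following.
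\begin{itemize}
\item Named events. Each occupies a slot, with the same number, at every site of a connected subset of the lattice. No slot holds two events.
\item At most $r$ constraints per site. Each is a Boolean condition on at most $w$ events present at that site.
\item A division of the events into \emph{pinned} and \emph{free} ones, with one free event $S$ called the \emph{switch}.
\end{itemize}
Given a vector $p$ of probabilities for the pinned events, a \emph{solution} realizes all the events on a probability space so that the pinned ones have these probabilities and the constraints hold almost surely.

\begin{proposition}\label{prop:embed}
Fix $L\ge3$, $\epsilon\in(0,1)$ and $w$. There is a constant $C$ with the following property. For every system of type $(N,r,w)$ and every $n\ge CNr$, there are affine maps $q(p)$, $\beta(p)$ and a number $\Delta\ge1-\epsilon$, computable in time polynomial in $n$, such that in the uniform design, whenever the system has a solution for $p$,
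\begin{itemize}
\item[(i)] $\beta(p)\in\B(q(p))$ and $\B^r(q(p))=[\beta(p),\beta(p)+\Delta]$;
\item[(ii)] if some solution has $P(S)=1$, then $\B(q(p))=\B^r(q(p))$;
\item[(iii)] if every solution has $P(S)=0$, then $\B(q(p))=\{\beta(p)\}$.
\end{itemize}
\end{proposition}

Nested events of equal probability coincide, so Condition \ref{cond:1} can carry an event unchanged along a zigzag path in the covariate grid. With three covariates, the cells on which $x_1+x_2+x_3$ is nearly constant form a plane. Paths for $Y_0$ run across it in one direction and paths for $Y_1$ in another. Where two paths cross, the treatment choice can reveal that the two events are equal, or that they are disjoint. Finally, most of the population is placed above $k$ events of probability $1/k$. These events can coincide when the switch is on, but they must cover the whole space when it is off. The relaxation sees only that each has probability $1/k$.

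\section{Conclusion}\label{sec:conc}

For binary outcomes under covariate monotonicity, the convex-relaxation bounds on the ATE can be replaced by sharp bounds at polynomial cost when there are at most two covariates. With three or more, a guarantee of any improvement by linear programming costs, up to a constant in the exponent, as much as sharpness does.

These are worst-case and asymptotic statements. Our constants are very small, and refinements of the relaxation may well help on particular data sets. We have not determined the right size for semidefinite programs, or whether two covariates remain tractable when the outcome takes many values.

\section*{References}
\begin{small}
\begin{description}
\item Balke, A. and J. Pearl (1997): ``Bounds on treatment effects from studies with imperfect compliance,'' \emph{Journal of the American Statistical Association}, 92, 1171--1176.
\item Boland, N., S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink (2017): ``Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions,'' \emph{Mathematical Programming}, 162, 523--535.
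\item Boushehrian, A., M. R. Badri, S. Akbari, and N. Kiyavash (2026): ``Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models,'' arXiv:2604.12802.
\item Braun, G., S. Fiorini, S. Pokutta, and D. Steurer (2015): ``Approximation limits of linear programs (beyond hierarchies),'' \emph{Mathematics of Operations Research}, 40, 756--772.
\item ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence'' (2026), arXiv:2612.35578.
\item Feige, U., J. Kilian, and M. Naor (1994): ``A minimal model for secure computation,'' \emph{Proceedings of STOC}, 554--563.
\item Fill, J. A. and M. Machida (2001): ``Stochastic monotonicity and realizable monotonicity,'' \emph{Annals of Probability}, 29, 938--978.
\item G\"o\"os, M., R. Jain, and T. Watson (2018): ``Extension complexity of independent set polytopes,'' \emph{SIAM Journal on Computing}, 47, 241--269.
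\item Gouveia, J., P. Parrilo, and R. Thomas (2013): ``Lifts of convex sets and cone factorizations,'' \emph{Mathematics of Operations Research}, 38, 248--264.
\item Han, S. and S. Yang (2024): ``A computational approach to identification of treatment effects for policy evaluation,'' \emph{Journal of Econometrics}, 240.
\item Katende, R. (2026): ``Contextual fraction beyond satisfiability: Pure NAE completeness, exact orbit packings, and width barriers,'' arXiv:2609.20281.
\item Lee, J. R., P. Raghavendra, and D. Steurer (2015): ``Lower bounds on the size of semidefinite programming relaxations,'' \emph{Proceedings of STOC}; arXiv:1411.6317.
\item Manski, C. F. (1990): ``Nonparametric bounds on treatment effects,'' \emph{American Economic Review}, 80, 319--323.
\item Manski, C. F. and J. V. Pepper (2000): ``Monotone instrumental variables: With an application to the returns to schooling,'' \emph{Econometrica}, 68, 997--1010.
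\item Martin, R. K., R. Rardin, and B. Campbell (1990): ``Polyhedral characterization of discrete dynamic programming,'' \emph{Operations Research}, 38, 127--138.
\item McCormick, G. P. (1976): ``Computability of global solutions to factorable nonconvex programs: Part I,'' \emph{Mathematical Programming}, 10, 147--175.
\item Mogstad, M., A. Santos, and A. Torgovitsky (2018): ``Using instrumental variables for inference about policy relevant treatment parameters,'' \emph{Econometrica}, 86, 1589--1619.
\item Pitowsky, I. (1991): ``Correlation polytopes: Their geometry and complexity,'' \emph{Mathematical Programming}, 50, 395--414.
\item Rothvoss, T. (2017): ``The matching polytope has exponential extension complexity,'' \emph{Journal of the ACM}, 64(6).
\item Ura, T. and L. Zhang (2024): ``Policy relevant treatment effects with multidimensional unobserved heterogeneity,'' arXiv:2403.13738, revised version.
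\item Yannakakis, M. (1991): ``Expressing combinatorial optimization problems by linear programs,'' \emph{Journal of Computer and System Sciences}, 43, 441--466.
\end{description}
\end{small}

\appendix
\section*{Supplemental Appendix}
Appendix \ref{app:proofs} proves the results of the main text. Appendix \ref{app:rank} proves the bound on nonnegative rank that Theorem \ref{thm:main} uses. Equalities and inclusions derived between events hold up to null sets. We enlarge probability spaces by independent randomness when needed.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cvr}]
Integrating the envelope inequalities over $v$ gives \eqref{eq:manski} for the nondecreasing functions $\mu_d=\int m_d\,dv$. Conversely, given such $\mu_d$, the functions $m_d=\mu_d$, $m_D=q_{01}+q_{11}$ and $m_{dD}=q_{1d}$, constant in $v$, are feasible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:events}]
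Assumption \ref{as:1} gives $q_{11}(z)=\int m_1m_D\,dv$, and similarly for the other entries. Let $V,U_0,U_1,U_2$ be independent and uniform. Take $A_x=\{U_0\le m_0(V,x)\}$, $B_x=\{U_1\le m_1(V,x)\}$ and $T_z=\{U_2\le m_D(V,z)\}$.

Conversely, finitely many events can be realized as subsets of $[0,1]^K$ with the same joint law and the same inclusions. Take $V$ uniform and independent of $Z$, and set $Y_0=1[V\in A_X]$, $Y_1=1[V\in B_X]$ and $D=1[V\in T_Z]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
A \emph{state} is a pair $\sigma=(U,U')$ of upper sets of $[n]^{L-1}$. Order states by inclusion in both components. For $j<n$ and $\sigma\le\sigma'$, introduce variables $f_j(\sigma,\sigma')\ge0$. Require each $f_j$ to sum to one and its second marginal to equal the first marginal of $f_{j+1}$. This defines a law for the $j$-th state, for each $j\in[n]$.

For $x=(j,x')$, let $\pi_x(y_0,y_1)$ be the probability under this law that $(1[x'\in U],1[x'\in U'])=(y_0,y_1)$. It is linear in the $f_j$. Introduce variables $0\le\tau_z(y_0,y_1)\le\pi_x(y_0,y_1)$ and require
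\begin{gather*}
q_{y1}(z)=\sum_{y_0}\tau_z(y_0,y),\qquad q_{y0}(z)=\sum_{y_1}\{\pi_x(y,y_1)-\tau_z(y,y_1)\},\\
\beta=\E[\pi_X(0,1)-\pi_X(1,0)].
\end{gather*}
There are at most $nu^4+8|\mathcal Z|$ inequalities.

Given representing events, the sets $\{x':\omega\in A_{(j,x')}\}$ and $\{x':\omega\in B_{(j,x')}\}$ form a random nondecreasing sequence of states. The laws of consecutive pairs give $f_j$, and the part of each $\pi_x(y_0,y_1)$ inside $T_z$ gives $\tau_z$. Conversely, a feasible $(f_j)$ defines a Markov chain of nondecreasing states, and hence monotone events $A_x,B_x$. Let $T_z$ occur with conditional probability $\tau_z/\pi_x$ given the indicators of $A_x$ and $B_x$. By Lemma \ref{lem:events}, the projection of the program is $\mathcal P$.

Finally, $u=2$ for $L=1$ and $u=n+1$ for $L=2$. For $L\ge3$, the grid $[n]^{L-1}$ is a union of $n^{L-3}$ planes, each with $\binom{2n}{n}\le4^n$ upper sets. Thus $u\le4^{n^{L-2}}$.
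\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $L=1$. For larger $L$, let the model depend only on $x_1$ and apply the argument to each line in that direction. Put $a_x=\min\{\lceil x/2\rceil/k,1\}$ and $b_x=\min\{\lfloor x/2\rfloor/k,1\}$. Let $Y_0=1[V\le a_X]$, $Y_1=1[V\le b_X]$ and $D=1[V\le\max\{b_X,Z_0\}]$. The ATE is $-1/n$.

Take any events representing the data. The data at $z_0=1$ give $P(B_x)=b_x$. At $z_0=0$ we have $q_{01}=0$ and $q_{11}=b_x$, so $T_{(0,x)}=B_x$. Therefore $P(A_x\setminus B_x)=q_{10}=a_x-b_x$.

We show by induction that $B_x\subseteq A_x$, which implies $P(A_x)=a_x$. The event $B_1$ is null. If $x$ is even, then $b_{x+1}=b_x$, so $B_{x+1}=B_x\subseteq A_x\subseteq A_{x+1}$. If $x$ is odd, then $a_x=a_{x+1}=b_{x+1}$. Hence $A_x\subseteq A_{x+1}\subseteq B_{x+1}$, and the first and last events have equal probability. This completes the induction, so $\B(q)=\{-1/n\}$.

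The constraints \eqref{eq:manski} read $\mu_1=b_x$ and $a_x-b_x\le\mu_0\le a_x$. The largest nondecreasing solution is $\mu_0=a_x$ and the smallest is $\mu_0\equiv1/k$. The average of $a_x-1/k$ is $(1-1/k)(1-k/n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Steps 1 and 2 simplify the system, Steps 3 to 5 encode it in a grid, and Step 6 enlarges the grid.

\medskip\noindent\textbf{Step 1: terminals.}
Let $k=\lceil2/\epsilon\rceil$. Add $k$ events $F_1,\dots,F_k$, called \emph{terminals}, pinned at $1/k$. They occupy new slots, numbered $1,\dots,k$, at all sites. At one site of $S$, add the constraints $F_i\cap F_j\subseteq S$ for $i\ne j$.

Every solution of the original system extends to one with disjoint terminals. If $P(S)=1$, it also extends to one with identical terminals. In a solution with $P(S)=0$, the terminals must be disjoint.

\medskip\noindent\textbf{Step 2: reduction to pinned events and disjointness.}
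Replace each free event $E$ by $E'\triangle E''$, where $E',E''$ occupy the same sites and are pinned at $1/2$. This loses no solutions, since $E'$ may be an independent fair coin and $E''=E\triangle E'$. Each constraint now involves at most $w'=2\max\{w,3\}$ events. It is a conjunction of at most $2^{w'}$ clauses $\lambda_1+\dots+\lambda_t\ge1$, where $t\le w'$ and each $\lambda_i$ is the indicator of a pinned event or of its complement.

Fix a clause and a field $\mathbb F$ of prime order greater than $w'$. Given a solution, draw $\rho$ independently and uniformly from
\[
\{(\rho_0,\dots,\rho_t)\in\mathbb F^{t+1}:\ \rho_0\ne0,\ \rho_1+\dots+\rho_t=0\}.
\]
Set $\zeta_i=(\lambda_i,\rho)$ for $i=1,\dots,t$, and $\zeta_0=(\rho_0\lambda_i+\rho_i)_{i=1}^t$. Since the clause holds, $\sum_i\lambda_i\ne0$ in $\mathbb F$. For each value of $\lambda$, the map $\rho\mapsto\zeta_0$ is then a bijection onto the vectors with nonzero sum. So $\zeta_0$ is uniform on these vectors. The law of each $\zeta_i$ is therefore a known affine function of $p$, whatever the joint law of the $\lambda_i$.

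Delete the clause. At its site, add the level sets of $\lambda_1,\dots,\lambda_t,\zeta_0,\dots,\zeta_t$ as events pinned at these probabilities. (One level set of each $\lambda_i$ is already present.) Declare distinct level sets of the same variable disjoint, so that they partition the space. Also declare two level sets disjoint if their values violate one of these relations, for $i,j\ge1$:
\begin{itemize}
\item the first component of $\zeta_i$ is $\lambda_i$;
\item $\zeta_i$ and $\zeta_j$ have the same component $\rho$;
\item the $i$-th coordinate of $\zeta_0$ equals $\rho_0\lambda_i+\rho_i$ as computed from $\zeta_i$.
\end{itemize}
The construction above satisfies these constraints. Conversely, they imply that $\rho_0\sum_i\lambda_i$ is the sum of the coordinates of $\zeta_0$, which is nonzero. So they imply the clause.

Do this for every clause, and fill each empty slot with its own event pinned at $0$. We obtain a system with $r'=O(r)$ slots and only disjointness constraints. Each event $e$ is pinned at a probability $p_e$ that is affine in $p$. The terminals still hold slots $1,\dots,k$. Every solution of the system of Step 1 extends to a solution of this one, and every solution of this one yields a solution of that system with the same terminals.

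\medskip\noindent\textbf{Step 3: the data.}
Let $n_0=3\ell Nr'$. For a site $s$ and slots $i,j$, define
\[
y(s,i,j)=3\big((s_1-1)r'+i,\ (s_2-1)r'+j,\ s_3,\dots,s_\ell\big)\in\mathbb Z^\ell .
\]
The \emph{$0$-label} of this point is the event in slot $i$ at $s$, and its \emph{$1$-label} is the event in slot $j$. If two such points are neighbors in $3\mathbb Z^\ell$ and have the same $d$-label, give that $d$-label to the two integer points between them. Points with different $d$-labels differ by at least $3$ in some coordinate.

Define the \emph{height} of $x\in[n_0]^L$ as $h(x)=\sum_cx_c-n_0-1$. A labelled point $y$ lifts to the cell $\hat y=(y,n_0+1-\sum_cy_c)$ of height $0$, whose last coordinate lies in $[1,n_0-2]$. Let $I_d(x)$ be the set of $d$-labels of points $y$ with $\hat y\le x$. It is nondecreasing in $x$. If $h(x)\le2$, all such $y$ are within $2$ of each other in every coordinate, so $I_d(x)$ has at most one element.

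Write $\mathbf e_c$ for the unit vectors. There are three kinds of cell.
\begin{itemize}
\item A \emph{junction} is a cell $\hat y+\mathbf e_L$ with $y=y(s,i,j)$, where either $i=j$ or the events in slots $i$ and $j$ at $s$ are declared disjoint. It has height $1$.
\item A cell is \emph{open} if $h(x)\ge3$ and $I_0(x)$ contains only terminals.
\item All other cells are \emph{plain}.
\end{itemize}
Let $a_x=1$ if $h(x)\ge3$ and $x$ is not open, and $a_x=\sum_{e\in I_0(x)}p_e$ otherwise. Let $b_x=1$ if $h(x)\ge3$, and $b_x=\sum_{e\in I_1(x)}p_e$ otherwise. Define $q(p)$ as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$q_{00}$&$q_{10}$&$q_{01}$&$q_{11}$\\
\midrule
$z_0=1$, any cell&$0$&$0$&$1-b_x$&$b_x$\\
$z_0=0$, plain cell&$1-a_x$&$a_x$&$0$&$0$\\
$z_0=0$, open cell or junction with $i=j$&$1-a_x$&$0$&$0$&$a_x$\\
$z_0=0$, junction with $i\ne j$&$b_x$&$0$&$1-b_x$&$0$\\
\bottomrule
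\end{tabular}
\end{center}
Let $a^-_x=\min\{a_x,1/k\}$ at open cells and $a^-_x=a_x$ elsewhere. Let $\beta(p)$ be the average of $b_x-a_x$, and $\Delta$ the average of $a_x-a_x^-$. At an open cell $a_x=|I_0(x)|/k$, so $\Delta$ does not depend on $p$.

\medskip\noindent\textbf{Step 4: solutions and representations.}
Given a solution $(E_e)$, define $A_x$ and $B_x$ by the formulas for $a_x$ and $b_x$, with $\Omega$ in place of $1$ and unions of the $E_e$ in place of sums. Both families are nondecreasing. Let $T_{(1,x)}=\Omega$. Let $T_{(0,x)}$ be empty at plain cells, $A_x$ at junctions with $i=j$, and $B_x^c$ at other junctions. At open cells, let it be any event of probability $a_x$ containing $A_x$. These events represent $q(p)$. With disjoint terminals $P(A_x)=a_x$, and the ATE is $\beta(p)$. With identical terminals $P(A_x)=a_x^-$, and the ATE is $\beta(p)+\Delta$.

Conversely, take any events representing $q(p)$. The table gives $P(B_x)=b_x$ at all cells and $P(A_x)=a_x$ at plain cells. All cells of height $0$ or $2$ are plain.

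Suppose $y$ and $y'=y+\mathbf e_c$ have the same $0$-label $e$. The cell $x=\hat y'+2\mathbf e_L$ has height $2$ and lies above both $\hat y$ and $\hat y'$. The events $A_{\hat y},A_x,A_{\hat y'}$ all have probability $p_e$, so they coincide. The same holds for $B$ and $1$-labels.

A junction $x$ lies between $\hat y$ and $\hat y+2\mathbf e_L$, so $A_x=A_{\hat y}$ and $B_x=B_{\hat y}$. If $i=j$, the zeros in the table give $A_x\subseteq T_{(0,x)}\subseteq B_x$, and hence $A_x=B_x$. If $i\ne j$, they give $A_x\subseteq T_{(0,x)}\subseteq B_x^c$.

Now fix an event $e$, in slot $i$. At each of its sites, the points $y(s,i,\cdot)$ are joined by its $0$-label and the points $y(s,\cdot,i)$ by its $1$-label. The two lines meet at the junction over $y(s,i,i)$. Adjacent sites of $e$ are joined by its $1$-label in direction $1$, and by its $0$-label in every other direction. Its sites are connected. Hence all $A_{\hat y}$ with $0$-label $e$, and all $B_{\hat y}$ with $1$-label $e$, equal a single event $E_e$ of probability $p_e$. The junctions with $i\ne j$ show that $(E_e)$ is a solution.

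At an open cell, $A_x\supseteq\bigcup_{e\in I_0(x)}E_e$ by monotonicity, and $P(A_x)\le1-q_{00}=a_x$. If every solution of the original system has $P(S)=0$, the terminals are disjoint. Then $P(A_x)=a_x$ at every cell, which gives (iii).

\medskip\noindent\textbf{Step 5: the relaxed interval.}
Let $\mu_0,\mu_1$ be as in Lemma \ref{lem:cvr}. Then $\mu_1=b_x$ everywhere, and $\mu_0=a_x$ at plain cells. The latter also holds at junctions, each of which lies between two plain cells with the same value. At open cells, \eqref{eq:manski} gives $\mu_0\le a_x$ and monotonicity gives $\mu_0\ge a^-_x$.

The choice $\mu_0=a_x$ is feasible by Step 4. So is $\mu_0=a^-_x$. Indeed, $q_{10}=0$ at open cells, and $a^-$ is nondecreasing because a cell below an open cell is either open or has $a_x\le1/k$. This proves (i). Part (ii) follows from Step 4, since $\B(q(p))$ is an interval by Theorem \ref{thm:exact}.

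\medskip\noindent\textbf{Step 6: making $\Delta$ large.}
The labelled points with $y_1\le3k$ carry exactly the terminals as $0$-labels. So $x^*=(3k,n_0,\dots,n_0)$ is open, and $a_{x^*}-a^-_{x^*}=1-1/k$.

Let $n\ge2Ln_0/\epsilon$. Choose nondecreasing surjections $\phi_c:[n]\to[n_0]$ such that $x^*_c$ has $n-n_0+1$ preimages, and put $\phi=(\phi_1,\dots,\phi_L)$. Give each $x\in[n]^L$ the data of $\phi(x)$, and take the averages defining $\beta(p)$ and $\Delta$ over $[n]^L$.

The representations and feasible means constructed above carry over by composition with $\phi$. The restrictions derived in Steps 4 and 5 hold cell by cell. They also carry over, because every cell of $[n]^L$ lies in a product subgrid that $\phi$ maps isomorphically onto $[n_0]^L$. Finally, $\Delta\ge(1-n_0/n)^L(1-1/k)\ge1-\epsilon$.
\end{proof}

We now describe the systems used against linear and semidefinite programs. Take a finite set of bits and a nonempty list of \emph{windows}, each a set of at most $w_0$ bits. Let $\Xi$ be the set of \emph{patterns}, that is, pairs of a window and an assignment to its bits. For an assignment $b$ to all the bits, let $\chi(b)\in\{0,1\}^\Xi$ indicate the patterns that $b$ displays.

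The associated system has a free event for each bit, a switch $S$, two events $W_0,W_1$ pinned at $1/2$, and an event $G_\tau$ pinned at $\xi_\tau$ for each $\tau\in\Xi$. Its constraints are $S=W_0\triangle W_1$ and, for each $\tau$,
\[
\text{if $W_0\cup W_1$ occurs and the bits display $\tau$, then $G_\tau$ occurs.}
\]

\begin{lemma}\label{lem:factor}
Suppose this system is arranged with type $(N,r,w_0+3)$, and $n\ge CNr$ as in Proposition \ref{prop:embed}. Let $M$ be a matrix with entries $M(\gamma,b)=\gamma\cdot\chi(b)-1/2$, where each row is indexed by a vector $\gamma\ge0$ with $\gamma\cdot\chi(b)\ge1$ for all $b$. If a valid linear program of size $R$ does not $\epsilon$-fail, then $M$ has nonnegative rank at most $R+2|\Xi|+1$. For a semidefinite program, the same bound holds for the positive semidefinite rank.
\end{lemma}

\begin{proof}
For $\xi\in[0,1]^\Xi$ define
\[
\varphi(\xi)=\max\Big\{\sum_b\nu_b:\ \nu\ge0,\ \sum_b\nu_b\chi(b)\le\xi\Big\}.
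\]
This is the value of a feasible and bounded linear program, so it is continuous in $\xi$.

If $\varphi(\xi)\ge1$, there is a solution with $P(S)=1$. Draw the bits from a feasible $\nu$ of mass one, take $W_1=W_0^c$, and enlarge the event that $\tau$ is displayed to an event $G_\tau$ of probability $\xi_\tau$.

If $\varphi(\xi)=1/2$, there is a solution with $W_0=W_1$, in which the bits are distributed on $W_0$ according to an optimal $\nu$. Moreover, in any solution the law of the bits restricted to $W_0\cup W_1$ is a feasible $\nu$. So $P(W_0\cup W_1)\le1/2$, which forces $P(S)=0$. By Proposition \ref{prop:embed}, $q(\xi)$ is $\epsilon$-extreme.

Let $Q$ be the program, and consider the convex set
\[
\mathcal K=\{\xi\in[0,1]^\Xi:\ (q(\xi),\beta(\xi)+\Delta)\in Q\}.
\]
Since $\varphi(\chi(b))\ge1$, Proposition \ref{prop:embed}(ii) and validity give $\chi(b)\in\mathcal K$ for every $b$. If $\mathcal K$ contained a point with $\varphi\le1/2$, it would contain a point $\xi$ with $\varphi(\xi)=1/2$. Then $Q(q(\xi))$ would contain $\beta(\xi)+\Delta$, and by validity also $\beta(\xi)$. Thus $Q$ would $\epsilon$-fail. We conclude that $\gamma\cdot\xi\ge\varphi(\xi)>1/2$ on $\mathcal K$ for every row $\gamma$.

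In the linear case, $\mathcal K$ is the projection of a polyhedron with $R+2|\Xi|$ inequalities. By Farkas's lemma, $\gamma\cdot\xi-1/2$ equals, on that polyhedron, a nonnegative constant plus a nonnegative combination of the slacks. The coefficients depend only on $\gamma$. Evaluating at a fixed preimage of each $\chi(b)$ gives the factorization.

In the semidefinite case, append the $2|\Xi|$ inequalities as a diagonal block. Restrict to the smallest face of the cone containing the slice, so that Slater's condition holds. Conic duality then replaces Farkas's lemma, as in Gouveia, Parrilo, and Thomas (2013).
\end{proof}

To define the matrix for Theorem \ref{thm:main}, replace each edge of the lattice $[N]^\ell$ by $11$ parallel edges, one in each of $11$ \emph{layers}. Let $\mathcal E$ be the resulting edge set, and fix a site $o$. For $a,b\in(\mathbb F_2^3)^{\mathcal E}$, define over $\mathbb F_2$
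\[
z_e=a_{e0}+b_{e0}+a_{e1}b_{e1}+a_{e2}b_{e2},\qquad \partial_s(a,b)=1[s=o]+\sum_{e\ni s}z_e .
\]
Since $\sum_s\partial_s=1$, the number $|\partial(a,b)|$ of sites with $\partial_s=1$ is odd.

\begin{lemma}\label{lem:rank}
Fix $\ell\ge2$. There is $c>0$ such that, for all large $N$, the matrix $M(a,b)=|\partial(a,b)|-1/2$ has nonnegative rank at least $2^{cN^{\ell-1}}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the coordinates of $b$ as the bits. For each site, let the bits of the incident edges form a window, so $w_0=66\ell$. Bits of the edges between $s$ and $s+\mathbf e_c$ occupy those two sites, in a group of slots indexed by $(c,\,s_c\bmod2)$. Each $G_\tau$ occupies the site of its window, $W_0$ and $W_1$ occupy all sites, and $S$ occupies one. The number $r$ needed depends only on $L$. Put $N=\lfloor n/(Cr)\rfloor$.

For each $a$, let $\gamma_a$ be the indicator of the patterns at sites $s$ that make $\partial_s(a,b)=1$. Then $\gamma_a\cdot\chi(b)=|\partial(a,b)|\ge1$. By Lemmas \ref{lem:factor} and \ref{lem:rank}, a valid linear program of size $R$ that does not $\epsilon$-fail has $R+2|\Xi|+1\ge2^{cN^{L-2}}$. Since $|\Xi|=O(N^\ell)$ and $N=\Theta(n)$, the theorem follows.
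\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}]
(i) Use a single site and $t$ bits, with all triples as windows. Then $r=O(t^3)$, so we may take $t=\Theta(n^{1/3})$. For a MAX 3-SAT instance $\mathfrak I$, let $\mathfrak I(b)$ be the fraction of clauses that $b$ satisfies. Lee, Raghavendra, and Steurer (2015, Theorem 1.5 and Proposition 1.13) show that the matrix $19/20-\mathfrak I(b)$, with rows the instances on $t$ variables satisfying $\max_b\mathfrak I(b)\le9/10$, has positive semidefinite rank $t^{\Omega(\log t/\log\log t)}$.

For such an instance, weight the patterns that falsify its clauses so that $\gamma\cdot\chi(b)=10(1-\mathfrak I(b))\ge1$. Then $\gamma\cdot\chi(b)-1/2=10(19/20-\mathfrak I(b))$, and Lemma \ref{lem:factor} gives the claim.

(ii) Given a 3-CNF formula, use a single site with a free event for each variable and a switch $S$. For each clause, require that it hold whenever $S$ occurs. There are no pinned events, and $S=\emptyset$ always gives a solution. If the formula is satisfiable, some solution has $P(S)=1$. Otherwise every solution has $P(S)=0$. Apply Proposition \ref{prop:embed} with $w=4$ and $n$ proportional to the length of the formula.
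\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:interior}]
Let $Q$ $\epsilon$-fail at $q^0$, and let $q^1$ have all entries equal to $1/4$. Then $(q^1,0)\in\mathcal P$. The mixture $q^\eta=(1-\eta)q^0+\eta q^1$ is compatible, and $Q(q^\eta)\supseteq(1-\eta)\B^r(q^0)$ by convexity. Since $\mathcal P$ is compact and $\B(q^0)$ is a point, the length of $\B(q^\eta)$ tends to zero with $\eta$. Take $\eta>0$ small.
\end{proof}

\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}

Notation in this appendix is local. Write $1_s$ for the indicator vector of a site. For a vector $w$ of odd weight, let $U_w$ be the uniform law on $\{(a,b):\partial(a,b)=w\}$, which is nonempty because the graph is connected. For odd $j$, let $\mu_j$ denote expectation when $v_1,\dots,v_j$ are independent uniform sites and $(a,b)\sim U_w$ with $w=\sum_t1_{v_t}$.

Fix functions $f(a)$ and $g(b)$ with values in $[0,1]$, and a number $\eta>0$. Put $\kappa=N^{1-\ell}$, $\theta=\exp(-\eta^2/(8\kappa))$ and $\Gamma=54\cdot4^{11}$. We will show that
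\begin{equation}\label{eq:rect}
\mu_3(fg)\le3.25\,\mu_1(fg)+0.07\,\mu_{11}(fg)+\Gamma\{2\eta\mu_1(fg)+2\eta\mu_3(fg)+4\theta\}.
\end{equation}

\medskip\noindent\textbf{Step 1: a coupling.}
Given $(a_e,b_e)$ and $i\in\{1,2\}$, form $a_e^{(i)}$ by adding $1$ to $a_{ei}$ and $b_{ei}$ to $a_{e0}$. Form $b_e^{(i)}$ by adding $1$ to $b_{ei}$ and $a_{ei}$ to $b_{e0}$. Both are computed from the original pair. Replacing $a_e$ alone, or $b_e$ alone, leaves $z_e$ unchanged. Replacing the pair by $(a_e^{(i)},b_e^{(i')})$ changes $z_e$ if and only if $i=i'$. Each of these replacements is a bijection of $\mathbb F_2^6$.

Draw independent uniform sites $\mathbf v=(v_0,v_1,\dots,v_{11})$. Let $P_t$ be the path in layer $t$ from $v_0$ to $v_t$ that corrects the coordinates in order, and let $P=\bigcup_tP_t$. A given edge of layer $t$ lies on $P_t$ only if $\ell-1$ coordinates of $(v_0,v_t)$ take prescribed values. This has probability $\kappa$.

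Draw $(a,b)\sim U_{1_{v_0}}$ and independent uniform $i_e\in\{1,2\}$. Set $a'_e=a_e^{(i_e)}$. Set $b'_e=b_e^{(i_e)}$ on $P$ and $b'_e=b_e^{(3-i_e)}$ off $P$. This construction is symmetric in the roles of $a$ and $b$.

For $A\subseteq[11]$, let $a^A$ equal $a'$ on $P_t$ for $t\in A$, and $a$ on the other paths. On each edge off $P$, let it equal $a_e$ or $a'_e$ according to an independent fair coin. Define $b^B$ likewise, with separate coins. Let $F(A)$ and $G(B)$ be the averages of $f(a^A)$ and $g(b^B)$ over these coins.

Suppose $I=A\cap B$ has odd size. Given $\mathbf v$, $(i_e)$ and the coins, the map $(a,b)\mapsto(a^A,b^B)$ is a bijection that flips $z_e$ exactly on $\bigcup_{t\in I}P_t$. Hence
\begin{equation}\label{eq:law}
(a^A,b^B)\sim U_w\quad\text{given $\mathbf v$ and $(i_e)$},\qquad w=\sum_{t\in I}1_{v_t}.
\end{equation}
In particular, $\Phi(I):=F(I)G(I)$ has mean $\mu_{|I|}(fg)$.

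\medskip\noindent\textbf{Step 2: $F(A)G(B)$ is close to $\Phi(A\cap B)$.}
We claim that, when $I=A\cap B$ has odd size,
\begin{equation}\label{eq:close}
\E\big[G(B)\,|F(A)-F(I)|\big]\le\eta\mu_{|I|}(fg)+2\theta .
\end{equation}
Put $(\tilde a,\tilde b)=(a^I,b^B)$. On edge $e$, the replacement of $a_e$ by $a_e^{(i_e)}$ and the replacement of $b_e$ by $b_e^{(3-i_e)}$ are commuting involutions that preserve $z_e$. Their orbits are product sets with two elements on each side. Let $\mathcal A_e\times\mathcal B_e$ be the orbit of $(\tilde a_e,\tilde b_e)$.

Let $\omega$ consist of $(v_t)_{t\in I}$, $(i_e)$ and these orbits. By \eqref{eq:law}, given $\omega$, the vector $\tilde a$ is uniform on $\prod_e\mathcal A_e$, the vector $\tilde b$ is uniform on $\prod_e\mathcal B_e$, the remaining sites (including $v_0$) are uniform, and all of these are independent. Let $\bar f$ and $\bar g$ be the means of $f(\tilde a)$ and $g(\tilde b)$ given $\omega$, so that $\E[\bar f\bar g]=\mu_{|I|}(fg)$. We may suppose $\bar f>0$. Let $\pi$ be the law on $\prod_e\mathcal A_e$ with density $f/\bar f$, and let $\sigma\sim\pi$.

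Given $\omega$ and $\mathbf v$, the number $F(I)$ is the average of $f$ over $\prod_{e\notin P}\mathcal A_e$, with the coordinates on $P$ fixed at $\tilde a_P$. The number $F(A)$ is the same average with the coordinates on $P'=\bigcup_{t\in A\setminus I}P_t$ switched to the other element of $\mathcal A_e$. This uses the fact that $(\tilde a_e,\tilde b_e)=(a_e,b_e)$ on $P'$. Likewise, $G(B)$ is an average of $g$ that depends only on $\tilde b_P$. Therefore
\[
\E\big[G(B)|F(A)-F(I)|\ \big|\ \omega,\mathbf v\big]=\bar f\bar g\,\|\pi_P-\pi_P^{\rm sw}\|_1,
\]
where subscripts denote marginals and ``sw'' denotes the switch on $P'$.

Let $C$ be the set of all edges in layers outside $A\setminus I$. It is not random, and $P\subseteq C\cup P'$. Order the other edges, and put $\delta_e=\ln2-H(\sigma_e\mid\sigma_C,\sigma_{<e})\ge0$, where $H$ is entropy in nats. By the chain rule and $f\le1$,
\[
\sum_{e\notin C}\delta_e\le|\mathcal E|\ln2-H(\sigma)\le\ln(1/\bar f).
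\]
The product of $\pi_C$ with the uniform law on the coordinates in $P'$ is invariant under the switch. The divergence of $\pi_{C\cup P'}$ from this product is $|P'|\ln2-H(\sigma_{P'}\mid\sigma_C)\le\sum_{e\in P'}\delta_e$. Pinsker's inequality gives
\[
\|\pi_P-\pi_P^{\rm sw}\|_1\le\|\pi_{C\cup P'}-\pi_{C\cup P'}^{\rm sw}\|_1\le\Big(8\sum_{e\in P'}\delta_e\Big)^{1/2}.
\]
Given $\omega$, each edge lies in $P'$ with probability at most $\kappa$. By Jensen's inequality, the conditional mean of the norm is at most $\{8\kappa\ln(1/\bar f)\}^{1/2}$. This is at most $\eta$ if $\bar f\ge\theta$. If $\bar f<\theta$, we use the fact that the norm is at most $2$. This proves \eqref{eq:close}.

By symmetry, the same bound holds for $\E[F(I)\,|G(B)-G(I)|]$. Let $\varrho$ be the maximum of $|F(A)G(B)-\Phi(A\cap B)|$ over pairs with $|A\cap B|\in\{1,3\}$. There are at most $4^{11}$ pairs, so
\begin{equation}\label{eq:rho}
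\E\varrho\le4^{11}\{2\eta\mu_1(fg)+2\eta\mu_3(fg)+4\theta\}.
\end{equation}

\medskip\noindent\textbf{Step 3: counting triples.}
The number $\sqrt{\Phi(A)\Phi(B)}$ is the geometric mean of $F(A)G(B)$ and $F(B)G(A)$. Hence
\begin{equation}\label{eq:geo}
\big|\sqrt{\Phi(A)\Phi(B)}-\Phi(A\cap B)\big|\le\varrho\qquad\text{if }|A\cap B|\in\{1,3\}.
\end{equation}
Let $\Phi^*=\Phi([11])$. Let $\Phi_1$ and $\Phi_3$ be the averages of $\Phi$ over singletons and over triples. Call a triple $T$ \emph{good} if $\Phi(T)>50\varrho$. Applying \eqref{eq:geo} to $T$ and $[11]$ shows that a good triple satisfies
\[
(50/51)^2\Phi^*\le\Phi(T)\le(50/49)^2\Phi^* .
\]
Let $\Theta$ be the set of $t$ such that $\{t\}$ is the intersection of two good triples. By \eqref{eq:geo}, $\Phi(\{t\})\ge(50/51)^2\Phi^*-\varrho$ for $t\in\Theta$. Hence $|\Theta|\Phi^*/11\le(51/50)^2(\Phi_1+\varrho)$.

The fraction of triples that meet $\Theta$ is at most $3|\Theta|/11$. Distinct good triples that avoid $\Theta$ intersect in $0$ or $2$ elements. Their incidence vectors are thus orthonormal over $\mathbb F_2$, so they number at most $11$ of the $165$ triples. It follows that
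\[
\Phi_3\le50\varrho+(50/49)^2\Phi^*\Big(\frac{3|\Theta|}{11}+\frac1{15}\Big)\le3.25\,\Phi_1+0.07\,\Phi^*+54\varrho .
\]
Taking expectations and using \eqref{eq:rho} gives \eqref{eq:rect}.

\medskip\noindent\textbf{Step 4: conclusion.}
Write $M=\sum_{j=1}^R\alpha_jf_jg_j$ with $\alpha_j>0$, $f_j,g_j\ge0$ and $\max f_j=\max g_j=1$. Then $\alpha_j\le\max M\le N^\ell$. We have
\[
\mu_1(M)=0.5,\qquad 2.5-6N^{-\ell}\le\mu_3(M)\le2.5,\qquad\mu_{11}(M)\le10.5,
\]
where the term $6N^{-\ell}$ accounts for coinciding sites. Multiply \eqref{eq:rect} by $\alpha_j$, sum over $j$, and take $\eta=1/(150\Gamma)$. This gives
\[
2.5-6N^{-\ell}\le1.625+0.735+0.04+4\Gamma N^\ell\theta R .
\]
Thus $R\ge(0.1-6N^{-\ell})\exp(\eta^2N^{\ell-1}/8)/(4\Gamma N^\ell)$. Since $\ell\ge2$, this is at least $2^{cN^{\ell-1}}$ for some $c>0$ and all large $N$. \qed

\end{document}
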